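\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{graph}}
\newcommand{\prox}{\operatorname{prox}}

\title{An exact substitute for coercivity in the convergence of inexact nonconvex and nonsmooth algorithms, and its applications to factorization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Jiang, Cheng and Zhu proved that an abstract inexact descent algorithm with noise $\mathcal O(k^{-\alpha})$, $\alpha>1$, converges when the objective is closed, semi-algebraic and coercive. Other frameworks assume instead that the iterates are bounded or have a cluster point. We determine exactly when no such assumption is needed. Let the objective be closed, bounded below and definable in an o-minimal structure. Then all sequences of the framework converge if and only if, on every sublevel set, the cosine of the angle between a point and its subgradients has nonnegative lower limit at infinity. In that case the length of the sequence obeys an a priori bound that is linear in the norm of the starting point and independent of the stepsizes. We verify the criterion for deep linear networks and for sparse nonnegative matrix and tensor factorization. For these problems we obtain convergence of several inexact algorithms without a boundedness hypothesis, and we also remove this hypothesis for PALM on sparse nonnegative matrix factorization.
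\end{abstract}

\tableofcontents

\section{Introduction}

We study iterative methods for the problem
\begin{equation}
\min_{x\in\R^N}F(x),
\end{equation}
where $F:\R^N\to(-\infty,+\infty]$ is proper and closed, and we ask whether the whole sequence of iterates converges. Attouch, Bolte and Svaiter \cite{ABS} reduced this question to three conditions on the sequence. Sun, Jiang, Cheng and Zhu \cite{SJCZ} extended the conditions to algorithms with noise.

Let $(\omega^k)_{k\ge0}$ be an auxiliary sequence, let $\eta_k\ge0$ measure the noise, and fix $a,b,c,d>0$ and an integer $\tau\ge0$. Write
\[
|\partial F|(x):=\dist(0,\partial F(x)),\qquad s_k:=\|\omega^{k+1}-\omega^k\|,\qquad S_k:=c\sum_{j=k-\tau}^k s_j+d\eta_k,
\]
with $s_j:=0$ for $j<0$. The conditions of \cite{SJCZ} are
\begin{equation}\label{old}
F(x^k)-F(x^{k+1})\ge as_k^2-b\eta_k^2,\qquad |\partial F|(x^{k+1})\le S_k,
\end{equation}
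the implication
\begin{equation}\label{oldlink}
\sum_k s_k<+\infty\ \Longrightarrow\ \sum_k\|x^{k+1}-x^k\|<+\infty,
\end{equation}
and the \emph{continuity condition}: $F(x^{k_j})\to F(\hat x)$ whenever $x^{k_j}\to\hat x$. Their main result \cite[Theorem 1]{SJCZ} assumes that $F$ is semi-algebraic and \emph{coercive} and that $\eta_k=\mathcal O(k^{-\alpha})$ with $\alpha>1$. It concludes that $(x^k)$ has finite length and converges to a critical point. This paper replaces coercivity by a condition that is necessary and sufficient.

\subsection{Motivation: objectives excluded by coercivity}

Unregularized factorization models are not coercive, because one factor can be scaled up and another scaled down. The simplest one is
\[
F_1(x)=(x_1x_2-1)^2 .
\]
Coercivity cannot just be deleted from the theorem. For $F_2(x)=F_1(x)+x_1^2$, a descent sequence can follow the curve $x_1=x_2/(1+x_2^2)$ to infinity. The existence of a minimizer does not help, as $x^2/(1+x^4)$ shows. We therefore want a property of $F$ that separates $F_1$ from the other two examples.

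The usual practice is to assume that the iterates are bounded. This cannot be checked before the algorithm is run. It is also hard to derive from \eqref{old} one step at a time. Those inequalities allow directions at a large angle to the negative gradient, and for $F_1$ such directions can point outward arbitrarily far from the origin.

\subsection{The framework, the new assumption and the proof}

The gradients of factorization models are not globally Lipschitz. We therefore allow arbitrary scale factors $\lambda_k\ge1$, which play the role of inverse stepsizes. We consider sequences with $x^0\in\dom F$ and
\begin{equation}\label{cond}
\left\{\begin{array}{l}
F(x^k)-F(x^{k+1})\ge a\lambda_ks_k^2-b\eta_k^2,\\[3pt]
\min\{|\partial F|(x^k),\,|\partial F|(x^{k+1})\}\le\lambda_kS_k .
\end{array}\right.
\end{equation}
Conditions \eqref{old} imply \eqref{cond} with $\lambda_k\equiv1$. We use \eqref{oldlink} in a quantitative form: for some $\mu>0$,
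\begin{equation}\label{link}
\sum_{k=p}^{q-1}\|x^{k+1}-x^k\|\le\mu\Big(1+\sum_{k=p}^{q-1}s_k\Big)\qquad\text{for all }p<q .
\end{equation}
This is automatic when $\omega^k\equiv x^k$. Remark \ref{rem:link} shows that \eqref{oldlink} suffices for bounded sequences but not in general.

For nonzero vectors put $\cos(v,x):=\langle v,x\rangle/(\|v\|\|x\|)$. The assumption that replaces coercivity is
\begin{equation}\label{crit}
\liminf_{\substack{\|x\|\to\infty,\ F(x)\le M\\ 0\ne v\in\partial F(x)}}\cos(v,x)\ \ge\ 0\qquad\text{for every }M\in\R,
\end{equation}
where $\inf\emptyset=+\infty$. Coercive functions satisfy it vacuously. For $F_1$ we have $|\cos(\nabla F_1(x),x)|=2|x_1x_2|/\|x\|^2$, which tends to zero on sublevel sets.

Condition \eqref{crit} does not make $\|x^k\|$ a Lyapunov function. Nor does it imply a Kurdyka--{\L}ojasiewicz (K{\L}) inequality at infinity (Remark \ref{rem:noKL}). Our proof counts the shells $\{R\le\|x\|\le2R\}$ that the sequence crosses. Each crossing uses up an interval of function values on which the shell contains small subgradients, and successive intervals move downward. We show that under \eqref{crit} only boundedly many such intervals exist.

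\subsection{Related work}

The frameworks in \cite{ABS,BST,FGP,Ochs}, and recent ones such as \cite{XLP}, assume bounded iterates or a cluster point. Variable coefficients like our $\lambda_k$ appear in \cite{FGP,Ochs}. For smooth objectives, the alternative that $(x^k)$ converges or $\|x^k\|\to\infty$ is proved in \cite{AMA}, and with noise in \cite{QMLM}. These results do not characterize the objectives for which the second case occurs.

The closest algorithmic work is by Josz \cite{Josz}. He derives convergence of the gradient method with small steps on definable functions from boundedness of the continuous gradient trajectories; see \cite{JLL} for proximal methods and nonnegative factorization. For linear networks, boundedness of the gradient flow and of small-step gradient descent follows from exactly or approximately conserved quantities \cite{BRTW,NRT}. These arguments need the algorithm to stay close to the gradient flow, and \eqref{cond} gives no such information.

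The closest geometric work is by D'Acunto and Grandjean \cite{DG}. For smooth semi-algebraic functions they study the inequality $\|x\|\|\nabla F(x)\|\ge C|F(x)-\ell|^\rho$ at infinity, and they show that the gradient field trivializes $F$ near the level $\ell$ when $\rho<1$. In that setting \eqref{crit} is a one-sided relative of their condition.

We use several earlier ideas. Bounding lengths by a curve of nearly smallest gradients goes back to Kurdyka \cite{Kur}; see also \cite{DK,BDLM}. The splitting into radial and spherical parts is standard in work on the gradient conjecture \cite{KMP}, including its version at infinity \cite{DJK}. The correction of $F(x^k)$ by the tail of the noise is taken from \cite{SJCZ}.

\subsection{Contribution and organization}

We keep the noise assumption of \cite{SJCZ} and allow $F$ to be any closed definable function. Theorem \ref{main} identifies exactly the finitely many levels at which a sequence of the framework can run off to infinity. If $F$ is bounded below, it follows that \eqref{crit} is equivalent to the convergence of all such sequences, and that it gives
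\[
\sum_k\|x^{k+1}-x^k\|\le C(1+\|x^0\|)
\]
uniformly on sublevel sets and uniformly in $(\lambda_k)$. The theorem contains \cite[Theorem 1]{SJCZ}. Necessity refers to the framework as a whole: one particular algorithm may converge although \eqref{crit} fails. We also give a symmetry test for \eqref{crit} and apply it to factorization models.

Section 2 collects the tools. Section 3 proves the main theorem, Section 4 gives the applications, and Section 5 concludes.

\section{Preliminaries}

We first recall the subdifferential and then the facts about definable functions that we need. Norms are Euclidean, and Frobenius for matrices.

\subsection{Subdifferential}

A vector $v$ is a Fr\'echet subgradient of $F$ at $x\in\dom F$ if
\[
F(y)\ge F(x)+\langle v,y-x\rangle+o(\|y-x\|).
\]
The limiting subdifferential $\partial F(x)$ consists of the limits of Fr\'echet subgradients at points $x^j\to x$ with $F(x^j)\to F(x)$. If $v^j\in\partial F(x^j)$ and $(x^j,F(x^j),v^j)\to(x,F(x),v)$, then $v\in\partial F(x)$. In particular $\partial F(x)$ is closed. A point $x$ is critical if $0\in\partial F(x)$. See \cite{RW} for these facts and for the elementary calculus rules.

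\subsection{Semi-algebraic and definable functions}

Fix an o-minimal structure on the real field. \emph{Definable} means definable in this structure. The semi-algebraic sets form one such structure, and another one also contains $\exp$ and $\log$. We use three standard facts \cite{DM}.

\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable data are definable. In particular $\gph\partial F$ is definable if $F$ is.
\item[(O2)] A definable family of nonempty sets has a definable selection. A definable family of finite sets has bounded cardinality.
\item[(O3)] Let $y_\pi:D_\pi\to\R^m$, $D_\pi\subset\R$, be a definable family of maps. There is a definable family of finite sets $Z_\pi$ with the following property. Each component of $\R\setminus Z_\pi$ is either disjoint from $D_\pi$ or contained in it. In the second case, each coordinate of $y_\pi$ is $C^1$ there, and is constant or strictly monotone.
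\end{itemize}

In the rest of this section and in Section 3, $F$ is proper, closed and definable.

\begin{lemma}[{\cite[Corollary 9]{BDLS}}]\label{bdls}
(1) If $t\mapsto(y(t),v(t))\in\gph\partial F$ is a definable curve, then $(F\circ y)'(t)=\langle v(t),y'(t)\rangle$ for all but finitely many $t$ in its domain.

(2) There are only finitely many $\ell\in\R$ for which some sequence $(y^j,v^j)\in\gph\partial F$ satisfies $F(y^j)\to\ell$ and $(1+\|y^j\|)\|v^j\|\to0$.
\end{lemma}

Part (1) is a form of the projection formula of \cite{BDLS}. That formula splits $\dom F$ into finitely many definable $C^1$ manifolds on which $F$ is $C^1$, so that the tangential part of every subgradient is the gradient of the restriction. Except at finitely many parameters, a definable curve is $C^1$ and lies locally in one of these manifolds.

\begin{lemma}\label{curve}
Suppose a definable set $G\subset\gph\partial F$ contains a sequence $(y^j,v^j)$ with $\|y^j\|\to\infty$ and $F(y^j)\to\ell\in\R$. Then there is a definable curve $(y(R),v(R))\in G$, defined for large $R$, such that $\|y(R)\|=R$ and, with $\phi(R):=F(y(R))$,
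\[
\phi(R)\to\ell,\qquad y'(R)-\frac{y(R)}R\to0,\qquad\phi'(R)=\langle v(R),y'(R)\rangle .
\]
\end{lemma}

\begin{proof}
For each $t>0$ select definably $(y,v)\in G$ with $\|y\|>t$ and $|F(y)-\ell|<1/t$. For large $t$ the norm $\|y\|$ is continuous and strictly increasing, so we may take $R=\|y\|$ as the parameter. Put $\sigma(R)=y(R)/R$. Each coordinate of $R\sigma'(R)$ has a limit in $[-\infty,+\infty]$. A nonzero limit would make $\sigma$ unbounded, so $y'-\sigma=R\sigma'\to0$. The last identity holds for large $R$ by Lemma \ref{bdls}(1).
\end{proof}

\section{Convergence analysis}

Put
\[
T_k:=b\sum_{l\ge k}\eta_l^2,\qquad V_k:=F(x^k)+T_k .
\]
We assume that for some $\theta\in(0,1)$ and $\Gamma<+\infty$,
\begin{equation}\label{noise}
\sum_k\eta_k+\sum_kT_k^\theta\le\Gamma .
\end{equation}
This is the hypothesis of \cite[Lemma 6]{SJCZ}. If $\eta_k=\mathcal O(k^{-\alpha})$ with $\alpha>1$, then $T_k=\mathcal O(k^{1-2\alpha})$, and \eqref{noise} holds for any $\theta\in(\frac1{2\alpha-1},1)$. The first line of \eqref{cond} becomes
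\begin{equation}\label{desc}
D_k:=V_k-V_{k+1}\ge a\lambda_ks_k^2 .
\end{equation}

\begin{definition}
A number $\ell\in\R$ is an \emph{escape level} of $F$ if there are $(y^j,v^j)\in\gph\partial F$ with $v^j\neq0$ such that
\[
\|y^j\|\to\infty,\qquad F(y^j)\to\ell,\qquad\limsup_j\cos(v^j,y^j)<0 .
\]
The set of escape levels is denoted by $\E(F)$.
\end{definition}

If $F$ is bounded below, passing to subsequences shows that \eqref{crit} is equivalent to $\E(F)=\emptyset$.

For $0\le A\le B$ and $t\in\R$ let
\[
G_{A,B}(t):=\{(x,v)\in\gph\partial F:\ A\le\|x\|\le B,\ F(x)=t\}.
\]
With the conventions $\sup\emptyset=0$ and $1/0=+\infty$, define
\[
w_{A,B}(t):=\sup_{(x,v)\in G_{A,B}(t)}\frac1{\|v\|},\qquad
\hat w_{A,B}(t):=\sup_{(x,v)\in G_{A,B}(t)}\frac1{\|x\|\|v\|}.
\]
The second function is used only for $A>0$. The proof has two main steps.
\begin{enumerate}
\item Away from escape levels, bound the number of consecutive shells that can have descending intervals $J$ of values with $\int_Jw_{R,2R}\ge\kappa R$ (Lemmas \ref{levels}--\ref{stairs}).
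\item Show that a sequence which crosses a shell produces such an interval (Lemmas \ref{length} and \ref{cross}).
\end{enumerate}

\begin{lemma}\label{levels}
(1) The set $\E(F)$ is finite.

(2) If $\ell\in\E(F)$, there is a sequence with $\|x^k\|\to\infty$ and $F(x^k)\to\ell$ that satisfies \eqref{old} with $\omega^k\equiv x^k$, $\tau=0$, $\eta_k\equiv0$, $a=1/4$ and some $c>0$.

(3) If $\ell\notin\E(F)$, then for every $\varepsilon>0$ there are $\delta,R>0$ such that
\[
|\langle v,x\rangle|\le\varepsilon\|v\|\|x\|\quad\text{whenever }v\in\partial F(x),\ \|x\|\ge R,\ \ell<F(x)<\ell+\delta .
\]
\end{lemma}

\begin{proof}
(1) Let $\ell\in\E(F)$. For some $\varepsilon>0$, Lemma \ref{curve} applies to the set of pairs with $v\ne0$ and $\cos(v,y)<-2\varepsilon$. On some half-line $[R_0,\infty)$ the resulting curve satisfies
\[
\|y'\|\le2,\qquad\phi'\le-\varepsilon\|v\|<0,
\]
and $\phi'$ is continuous and monotone. Since $\phi$ has a finite limit, $|\phi'|$ decreases to zero, and $R|\phi'(R)|\le2\int_{R/2}^R|\phi'|\to0$. Hence $(1+\|y\|)\|v\|\to0$, and $\ell$ lies in the finite set of Lemma \ref{bdls}(2).

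(2) We use the same curve. The function $R+\phi'(R)$ is continuous, smaller than $R$, and increases to infinity. So, starting from $R_0$, we can define $R_{k+1}>R_k$ by
\[
R_{k+1}-R_k=|\phi'(R_{k+1})| .
\]
A finite limit of $R_k$ would be a zero of $\phi'$, so $R_k\to\infty$. Let $x^k=y(R_k)$. Then $R_{k+1}-R_k\le s_k\le2(R_{k+1}-R_k)$. As $|\phi'|$ decreases,
\[
F(x^k)-F(x^{k+1})\ge(R_{k+1}-R_k)^2\ge\frac{s_k^2}4,\qquad
|\partial F|(x^{k+1})\le\frac{|\phi'(R_{k+1})|}{\varepsilon}\le\frac{s_k}\varepsilon .
\]

(3) Otherwise there are $(y^j,v^j)\in\gph\partial F$ with $\|y^j\|\to\infty$, $\ell<F(y^j)\to\ell$, $v^j\ne0$ and $|\cos(v^j,y^j)|>\varepsilon$. Since $\ell\notin\E(F)$, the cosine exceeds $\varepsilon$ for all large $j$. Apply Lemma \ref{curve} to the pairs with $F(y)>\ell$, $v\neq0$ and $\cos(v,y)>\varepsilon$. For large $R$ we get $\phi>\ell$ and $\phi'>0$. This contradicts $\phi\to\ell$.
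\end{proof}

\begin{lemma}\label{profile}
There is a constant $C_F>0$, depending only on $F$, for which the following statements hold.

(1) $\int_\R w_{A,B}\le C_FB$. There is a set of at most $C_F$ points such that $w_{A,B}$ is finite and monotone on each component of its complement.

(2) For every $\kappa>0$ there is a definable family of finite sets $(Q_R)_{R>0}$ such that every open interval $J$ with $\int_Jw_{R,2R}\ge\kappa R$ meets $Q_R$.

(3) Let $A>0$ and let $U\subset\R$ be open. If $|\langle v,x\rangle|\le\varepsilon\|v\|\|x\|$ for all $t\in U$ and $(x,v)\in G_{A,B}(t)$, then
\[
\int_U\hat w_{A,B}\le C_F\Big(1+\varepsilon\log\frac BA\Big).
\]
\end{lemma}

\begin{proof}
(1) For $\Lambda>0$ and $t$ with $w_{A,B}(t)>0$, select $(y(t),v(t))\in G_{A,B}(t)$, definably in $(A,B,\Lambda,t)$, such that $\min\{w_{A,B}(t),\Lambda\}\le2/\|v(t)\|$. Since $F(y(t))=t$, Lemma \ref{bdls}(1) gives
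\begin{equation}\label{one}
1=\langle v(t),y'(t)\rangle
\end{equation}
with finitely many exceptions. Hence $\min\{w_{A,B},\Lambda\}\le2\|y'\|$ almost everywhere on the domain of $y$.

By (O2) and (O3), each coordinate of $y$ has at most $n$ monotone $C^1$ pieces, with $n$ independent of $A,B,\Lambda$. The coordinates lie in $[-B,B]$, so $\int\|y'\|\le2nNB$. Letting $\Lambda\to\infty$ gives the integral bound. The definable set $\{w_{A,B}=+\infty\}$ is thus null, and hence finite. The second claim follows from (O2) and (O3), applied to $w_{A,B}$ off this set.

(2) On $\{0<w_{R,2R}<+\infty\}$ select $(y_R(t),v_R(t))\in G_{R,2R}(t)$, definably in $(R,t)$, with $w_{R,2R}\le2/\|v_R\|$. As before, $w_{R,2R}\le2\|y_R'\|$ almost everywhere on this set. Let $Q_R$ consist of the set given by (O3) for $y_R$ and the boundary points of the finitely many sets
\[
\{t:\ (y_R(t))_i=zR\},\qquad1\le i\le N,\quad z\in\tfrac{\kappa}{4N}\mathbb Z\cap[-2,2].
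\]
Let $J$ be an open interval that misses $Q_R$. Either $w_{R,2R}=0$ almost everywhere on $J$, or each coordinate of $y_R$ is monotone on $J$ and varies by at most $\kappa R/(4N)$. In both cases $\int_Jw_{R,2R}\le\kappa R/2$.

(3) The function $\hat w_{A,B}\le w_{A,B}/A$ is finite almost everywhere. Where it is positive and finite, select $(y,v)\in G_{A,B}(t)$, definably in $(A,B,t)$, with $\hat w_{A,B}\le2/(\|y\|\|v\|)$. Write $y=\rho\sigma$ with $\rho=\|y\|$. For almost every such $t\in U$, identity \eqref{one} gives
\[
1=\rho'\langle v,\sigma\rangle+\rho\langle v,\sigma'\rangle\le\|v\|\big(\varepsilon|\rho'|+\rho\|\sigma'\|\big).
\]
Thus $\hat w_{A,B}\le2\varepsilon|\rho'|/\rho+2\|\sigma'\|$. The function $\rho\in[A,B]$ and the coordinates of the unit vector $\sigma$ have at most $n'$ monotone $C^1$ pieces. The selection does not involve $U$ or $\varepsilon$, so $n'$ depends only on $F$. The integral is therefore at most $2\varepsilon n'\log(B/A)+4n'N$.
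\end{proof}

The next lemma is where the absence of escape levels is used.

\begin{lemma}\label{stairs}
Let $I$ be a compact interval with $I\cap\E(F)=\emptyset$, and let $\kappa>0$. There are an integer $K$ and a number $R_1>0$ with the following property. Suppose $R\ge R_1$ and $J_0,\dots,J_{n-1}$ are open subintervals of $I$, each lying entirely to the left of the preceding one, with
\begin{equation}\label{mass}
\int_{J_i}w_{2^iR,\,2^{i+1}R}\ge\kappa\,2^iR\qquad(0\le i<n).
\end{equation}
Then $n<K$.
\end{lemma}

\begin{proof}
Take $Q_R$ from Lemma \ref{profile}(2). By (O2) and (O3) we can choose $R_1$ so that, for $R\ge R_1$, the set $Q_R\cap I$ has a constant number $m$ of elements $z_1(R)<\dots<z_m(R)$, and each function $z_j$ is nondecreasing or strictly decreasing.

Put $\varepsilon=\kappa/(4C_F)$. A strictly decreasing $z_j$ converges from above to some $\ell_j\in I$, which is not an escape level. Let $U$ be the union of the intervals $(\ell_j,\ell_j+\delta_j)$ that Lemma \ref{levels}(3) provides for these limits. Enlarge $R_1$ so that
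\begin{itemize}
\item $|\langle v,x\rangle|\le\varepsilon\|v\|\|x\|$ whenever $v\in\partial F(x)$, $\|x\|\ge R_1$ and $F(x)\in U$;
\item every strictly decreasing $z_j$ maps $[R_1,\infty)$ into $U$.
\end{itemize}

By \eqref{mass}, each $J_i$ contains $z_j(2^iR)$ for some $j$. A nondecreasing $z_j$ can serve at most one index $i$, because the intervals move to the left. So at least $n-m$ of the intervals meet $U$. They are disjoint, so at most $2m$ of them contain a boundary point of $U$. Hence at least $n-3m$ of them are contained in $U$.

We have $w_{2^iR,2^{i+1}R}\le2^{i+1}R\,\hat w_{R,2^nR}$, so \eqref{mass} gives $\int_{J_i}\hat w_{R,2^nR}\ge\kappa/2$. By Lemma \ref{profile}(3),
\[
(n-3m)\frac\kappa2\le\int_U\hat w_{R,2^nR}\le C_F(1+\varepsilon n)=C_F+\frac{\kappa n}4 .
\]
Therefore $n\le6m+4C_F/\kappa$.
\end{proof}

We now turn to the sequence. In the next two lemmas it may be finite or infinite. It satisfies \eqref{cond} and \eqref{noise}, and all $V_k$ lie in an interval of length $\Omega$. By \eqref{desc},
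\[
s_k\le\bar s:=\sqrt{\Omega/a}.
\]
A constant is called \emph{uniform} if it depends only on $F,a,b,c,d,\tau,\mu,\theta,\Gamma$ and $\Omega$. In particular it does not depend on $(\lambda_k)$.

\begin{lemma}\label{length}
There is a uniform constant $C_1$ such that, whenever $A\le\|x^k\|\le B$ for $p\le k\le q$,
\[
\sum_{k=p}^{q-1}s_k\le C_1\Big(1+\int_{V_q}^{V_p}w_{A,B}\Big).
\]
Condition \eqref{link} is not needed here.
\end{lemma}

\begin{proof}
Write $w=w_{A,B}$. Let $Z$ consist of $V_p$, $V_q$ and the exceptional points of Lemma \ref{profile}(1). For $t\in(V_q,V_p)\setminus Z$ put
\[
\delta(t):=\dist(t,Z),\qquad w^*(t):=\sup\{w(u):|u-t|\le\delta(t)/2\}.
\]
On each component of $(V_q,V_p)\setminus Z$ the function $w$ is finite and monotone. There, $w^*(t)$ equals $w(t+\delta(t)/2)$ throughout or $w(t-\delta(t)/2)$ throughout. Both maps $t\mapsto t\pm\delta(t)/2$ are piecewise linear bijections of the component with slope at least $1/2$. Also, $Z$ has at most $C_F+2$ points and $\theta<1$. Hence, with a uniform $C$,
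\begin{equation}\label{ints}
\int_{V_q}^{V_p}w^*\le2\int_{V_q}^{V_p}w,\qquad\int_{V_q}^{V_p}\big(\delta^{-\theta}+\delta^{-1/2}\big)\le C .
\end{equation}

Fix $p\le k<q$. By \eqref{cond} there are $\hat x\in\{x^k,x^{k+1}\}$ and $v\in\partial F(\hat x)$ with $\|v\|\le\lambda_kS_k$. Let $t\in(V_{k+1},V_k)\setminus Z$, so that $|F(\hat x)-t|\le D_k+T_k$. If $\delta(t)\ge2(D_k+T_k)$, then
\[
1/\|v\|\le w(F(\hat x))\le w^*(t)<+\infty .
\]
Otherwise $\delta(t)<4T_k$ or $\delta(t)<4D_k$. In all cases,
\begin{equation}\label{three}
1\le\lambda_kS_k\,w^*(t)+4T_k^\theta\,\delta(t)^{-\theta}+2\sqrt{D_k}\,\delta(t)^{-1/2}.
\end{equation}

Let $P_k$, $P_k'$ and $P_k''$ be the integrals of $w^*$, $\delta^{-\theta}$ and $\delta^{-1/2}$ over $(V_{k+1},V_k)$. Integrate \eqref{three} over this interval and use $2\sqrt{D_k}P_k''\le D_k/2+2(P_k'')^2$. This gives
\[
D_k\le2\lambda_kS_kP_k+8T_k^\theta P_k'+4(P_k'')^2 .
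\]
Dividing by $\lambda_k\ge1$ and using \eqref{desc}, we get $as_k^2\le2S_kP_k+8T_k^\theta P_k'+4(P_k'')^2$. Taking square roots and applying the arithmetic--geometric mean inequality,
\begin{equation}\label{step}
s_k\le\frac{S_k}{2c(\tau+1)}+C'\big(P_k+T_k^\theta+P_k'+P_k''\big)
\end{equation}
with a uniform $C'$. Moreover,
\[
\sum_{k=p}^{q-1}S_k\le c(\tau+1)\Big(\tau\bar s+\sum_{k=p}^{q-1}s_k\Big)+d\Gamma .
\]
Sum \eqref{step} over $p\le k<q$ and move $\frac12\sum s_k$ to the left. The remaining terms are bounded by \eqref{ints} and \eqref{noise}.
\end{proof}

\begin{lemma}\label{cross}
Assume also \eqref{link}. There are uniform constants $\kappa,R_2>0$ such that, if $R\ge R_2$, $j<l$, $\|x^j\|\le R$ and $\|x^l\|>2R$, then
\[
\int_{V_l}^{V_{j+1}}w_{R,2R}\ge\kappa R .
\]
\end{lemma}

\begin{proof}
By \eqref{link}, every step satisfies $\|x^{k+1}-x^k\|\le\Delta:=\mu(1+\bar s)$. Put
\[
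R_2:=4\Delta+2\mu(1+C_1),\qquad\kappa:=\frac1{2\mu C_1}.
\]
Let $q+1$ be the first index after $j$ at which the norm exceeds $2R$. Let $p-1$ be the last index before $q+1$ at which the norm is at most $R$. Then $\|x^p\|\le R+\Delta$ and $\|x^q\|>2R-\Delta>R$. So $j<p\le q<l$, and $R\le\|x^k\|\le2R$ for $p\le k\le q$. By \eqref{link} and Lemma \ref{length},
\[
R-2\Delta\le\|x^q-x^p\|\le\mu(1+C_1)+\mu C_1\int_{V_q}^{V_p}w_{R,2R}.
\]
The claim follows from $R\ge R_2$ and $(V_q,V_p)\subset(V_l,V_{j+1})$.
\end{proof}

\begin{theorem}[Convergence result]\label{main}
Let $F$ be proper, closed and definable. Let $(x^k)$ satisfy \eqref{cond} and \eqref{link}. Suppose $\eta_k=\mathcal O(k^{-\alpha})$ with $\alpha>1$ or, more generally, that \eqref{noise} holds.

(1) If $\inf_kF(x^k)>-\infty$, then $F(x^k)$ converges to some $\ell\in\R$, and exactly one of the following holds:
\begin{itemize}
\item[(a)] $\sum_ks_k$ and $\sum_k\|x^{k+1}-x^k\|$ are finite, so $x^k$ converges to a point $x^*$;
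\item[(b)] $\|x^k\|\to\infty$, and $\ell$ belongs to the finite set $\E(F)$.
\end{itemize}
In case (a), $x^*$ is critical if the continuity condition holds and $\sum_k1/\lambda_k=+\infty$.

(2) Every $\ell\in\E(F)$ occurs in case (b), even for a sequence satisfying \eqref{old} with $\omega^k\equiv x^k$, $\tau=0$ and no noise.

(3) Suppose $F$ is bounded below, $\E(F)\cap(-\infty,M]=\emptyset$ and $F(x^0)+T_0\le M$. Then
\begin{equation}\label{apriori}
\sum_k\|x^{k+1}-x^k\|\le C(1+\|x^0\|),
\end{equation}
where $C$ depends only on $F,M,a,b,c,d,\tau,\mu,\theta$ and $\Gamma$. The same bound holds for finite sequences.
\end{theorem}

\begin{proof}
We begin with an observation used in both (1) and (3). Let $R\ge\max\{R_2,\|x^0\|\}$ and suppose some iterate has norm greater than $2^nR$. For $0\le i\le n$ let $k_i$ be the first index with $\|x^{k_i}\|>2^iR$. Apply Lemma \ref{cross} with radius $2^iR$, $j=k_i-1$ and $l=k_{i+1}$. It shows that the intervals
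\begin{equation}\label{Ji}
J_i=(V_{k_{i+1}},V_{k_i}),\qquad0\le i<n,
\end{equation}
satisfy \eqref{mass}. Each of them lies to the left of the preceding one.

(1) The sequence $V_k$ is nonincreasing and bounded below, and $T_k\to0$. So $V_k$ and $F(x^k)$ have a common limit $\ell$, and we may take $\Omega=V_0-\ell$. If $\|x^k\|\le B$ for all $k$, then Lemmas \ref{length} and \ref{profile}(1) give
\begin{equation}\label{bounded}
\sum_ks_k\le C_1(1+C_FB).
\end{equation}
With \eqref{link} this is case (a).

Now let the sequence be unbounded. Suppose it returned infinitely often to a ball $\{\|x\|\le R\}$, where we may take $R\ge R_2$. Lemma \ref{cross} would give infinitely many disjoint intervals, on each of which $w_{R,2R}$ has integral at least $\kappa R$. This contradicts Lemma \ref{profile}(1). Hence $\|x^k\|\to\infty$.

Suppose in addition that $\ell\notin\E(F)$. Since $\E(F)$ is finite, some interval $I=[\ell,\ell+\delta]$ with $\delta>0$ misses it. Take $K$ and $R_1$ from Lemma \ref{stairs}. Choose $R\ge\max\{R_1,R_2,\|x^0\|\}$ larger than the norms of the finitely many iterates with $V_k>\ell+\delta$. The intervals \eqref{Ji} with $n=K$ then lie in $I$, which contradicts Lemma \ref{stairs}. So (b) holds.

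In case (a) we have $\sum_kS_k<+\infty$. If $\sum_k1/\lambda_k=+\infty$, then $\liminf_k\lambda_kS_k=0$, and so $\liminf_k|\partial F|(x^k)=0$. The continuity condition gives $F(x^k)\to F(x^*)$. Therefore $0\in\partial F(x^*)$.

(2) This is Lemma \ref{levels}(2).

(3) All $V_k$ lie in $I=[\inf F,M]$, which contains no escape level. Take $K$ and $R_1$ from Lemma \ref{stairs}, and put $R=\max\{R_1,R_2,\|x^0\|\}$. By the observation, no iterate has norm greater than $2^KR$. Now \eqref{bounded} with $B=2^KR$ and \eqref{link} give \eqref{apriori}. This argument does not require the sequence to be infinite.
\end{proof}

\begin{corollary}\label{iff}
Let $F$ be proper, closed, definable and bounded below. The following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{crit} holds.
\item[(ii)] For all choices of the constants, every sequence that satisfies \eqref{old}, \eqref{link} and the continuity condition, with $\eta_k=\mathcal O(k^{-\alpha})$ and $\alpha>1$, has finite length and converges to a critical point.
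\end{itemize}
\end{corollary}

\begin{proof}
Statement (i) means $\E(F)=\emptyset$, so Theorem \ref{main}(1) gives (ii). If (i) fails, Theorem \ref{main}(2) gives a divergent sequence. It has no cluster point, so it satisfies the continuity condition.
\end{proof}

\begin{remark}\label{rem:link}
Estimate \eqref{bounded} does not use \eqref{link}, so \eqref{oldlink} is enough for bounded sequences. Coercivity gives boundedness because $F(x^k)\le V_0$. This recovers \cite[Theorem 1]{SJCZ} in its original form.

Without boundedness, \eqref{oldlink} is too weak. The function $F(x)=x_2^2/(1+x_1^2)$ satisfies $\langle\nabla F(x),x\rangle\ge0$, and hence \eqref{crit}. For $k\ge1$ take $x^k=(k,\sqrt{(1+k^2)/k})$ and $s_k=1/(k+1)$. Then $F(x^k)=1/k$ and $\|\nabla F(x^k)\|\le3/k$. So \eqref{old} holds without noise and \eqref{oldlink} holds vacuously, yet the sequence diverges.
\end{remark}

\begin{remark}\label{rem:noKL}
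Condition \eqref{crit} does not imply a global K{\L} inequality, even with the weight $1+\|x\|$. Let
\[
u(x)=\frac{(1+x_1^2)\log(2+x_1^2)}{x_2^2},\qquad F=e^{-u},
\]
with $F=0$ on $\{x_2=0\}$. Differentiation gives
\[
\langle\nabla u,x\rangle\le\frac{2ux_1^2}{(2+x_1^2)\log(2+x_1^2)},\qquad\|\nabla u\|\ge\frac{2u|x_1|}{1+x_1^2}.
\]
So $\cos(\nabla F(x),x)\ge-|x_1|/(\|x\|\log(2+x_1^2))$, and \eqref{crit} holds. On the curve $x_2^2=1+x_1^2$, however, $(1+\|x\|)\|\nabla F\|\le CF\log(1/F)$. The function $1/(t\log(1/t))$ is not integrable at $0$. Hence no bounded $C^1$ function $\varphi$ satisfies $\varphi'(F)(1+\|x\|)\|\nabla F\|\ge1$ at all points where $F$ is small and positive.
\end{remark}

\section{Applications to several nonconvex algorithms}

We first verify \eqref{crit} for two families of models. Then we check \eqref{cond} for three algorithms. We write $\prox_J(x):=\arg\min_y\{J(y)+\frac12\|y-x\|^2\}$. In Subsections 4.2 and 4.3 we take $\omega^k\equiv x^k$.

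\subsection{Factorization models}

\begin{lemma}\label{sym}
Suppose the following holds for every limit $u=\lim_jy^j/\|y^j\|$ with $\|y^j\|\to\infty$ and $\sup_jF(y^j)<+\infty$. There is a linear map $\mathcal A$, which may depend on $u$, such that
\[
\mathcal Au=u,\qquad F(e^{t\mathcal A}x)=F(x)\quad\text{for all }t\in\R,\ x\in\R^N .
\]
Then \eqref{crit} holds.
\end{lemma}

\begin{proof}
If $v$ is a Fr\'echet subgradient at $x$, the invariance gives $0\ge t\langle v,\mathcal Ax\rangle+o(|t|)$ for both signs of $t$. So $\langle v,\mathcal Ax\rangle=0$, and by taking limits this holds for all $v\in\partial F(x)$. For $y^j$ as in the statement and $0\ne v^j\in\partial F(y^j)$,
\[
|\cos(v^j,y^j)|\le\frac{\|y^j-\mathcal Ay^j\|}{\|y^j\|}\to\|u-\mathcal Au\|=0 .
\]
Every sequence tending to infinity has a subsequence whose directions converge, so \eqref{crit} follows.
\end{proof}

\begin{proposition}\label{models}
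Let $f$ be closed, definable and coercive. Each of the following functions, if proper, is closed, definable and bounded below, and satisfies \eqref{crit}.

(1) \emph{Deep linear networks:} $F(W_1,\dots,W_L)=f(W_L\cdots W_1X)$, where $W_i\in\R^{n_i\times n_{i-1}}$ and $X$ is any fixed matrix with $n_0$ rows.

(2) \emph{Nonnegative matrix and tensor factorization:}
\[
F(u)=f\Big(\sum_{j=1}^ru_{1j}\otimes\cdots\otimes u_{mj}\Big)+g(u),\qquad u_{ij}\in\R^{n_i}.
\]
Here $g$ is closed, definable and bounded below, equals $+\infty$ outside the nonnegative orthant, and is unchanged when any $u_{ij}$ is multiplied by a positive number. This allows $\ell_0$ constraints and $\ell_0$ penalties.
\end{proposition}

\begin{proof}
Only \eqref{crit} needs proof, and we use Lemma \ref{sym}.

(1) The product is bounded on sublevel sets. By homogeneity, a limit direction $\bar W$ satisfies $\bar W_L\cdots\bar W_1X=0$. Let $E_0$ be the range of $X$ and put $E_i=\bar W_iE_{i-1}$, so that $E_L=\{0\}$.

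We construct complements $E_i'$ of $E_i$ backward, starting from $E_L'=\R^{n_L}$. Given $E_i'$, the equality $\bar W_iE_{i-1}=E_i$ implies $E_{i-1}+\bar W_i^{-1}(E_i')=\R^{n_{i-1}}$. So $E_{i-1}$ has a complement $E_{i-1}'\subset\bar W_i^{-1}(E_i')$. The projections $\Pi_i$ onto $E_i'$ along $E_i$ satisfy
\[
\Pi_i\bar W_i=\bar W_i\Pi_{i-1},\qquad\Pi_0X=0,\qquad\Pi_L=I .
\]
Put $\Xi_i=iI-L\Pi_i$ and $(\mathcal AW)_i=\Xi_iW_i-W_i\Xi_{i-1}$. Then $\mathcal A\bar W=\bar W$. The map $e^{t\mathcal A}$ sends $W_i$ to $e^{t\Xi_i}W_ie^{-t\Xi_{i-1}}$. It preserves $W_L\cdots W_1X$, because $\Xi_L=0$ and $\Xi_0X=0$.

(2) A limit direction $\bar u$ is nonnegative and satisfies $\sum_j\bar u_{1j}\otimes\cdots\otimes\bar u_{mj}=0$. So every term vanishes, and for each $j$ there is $i(j)$ with $\bar u_{i(j)j}=0$. Let $\mathcal A$ multiply each vector $u_{i(j)j}$ by $1-m$ and every other vector by $1$. Then $\mathcal A\bar u=\bar u$, and $e^{t\mathcal A}$ preserves $g$ and each rank-one term.
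\end{proof}

\subsection{Variable metric gradient algorithm with an inexact Armijo test}

Let $\nabla F$ be locally Lipschitz. Fix $\sigma\in(0,1)$ and $\beta\in(0,1]$, and let $\Sigma_k$ be any symmetric matrices with $\beta I\preceq\Sigma_k\preceq\beta^{-1}I$. Consider
\begin{equation}\label{armijo}
x^{k+1}=x^k-h_k\Sigma_k\nabla F(x^k),
\end{equation}
where $h_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which
\[
F(x^{k+1})\le F(x^k)-\sigma h_k\langle\nabla F(x^k),\Sigma_k\nabla F(x^k)\rangle+\eta_k^2 .
\]

\begin{proposition}
Suppose $F$ is definable, bounded below and satisfies \eqref{crit}, and $\eta_k=\mathcal O(k^{-\alpha})$ with $\alpha>1$. From every starting point, scheme \eqref{armijo} has finite length and converges to a critical point. This applies in particular to $F=\|W_L\cdots W_1X-Y\|^2$, for all data, depths and widths.
\end{proposition}

\begin{proof}
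Put $\lambda_k=1/h_k$. Since $\Sigma_k\succeq\beta\Sigma_k^2$, the test gives $F(x^k)-F(x^{k+1})\ge\sigma\beta\lambda_ks_k^2-\eta_k^2$. Also $\|\nabla F(x^k)\|\le\lambda_ks_k/\beta$. So \eqref{cond} holds, and Theorem \ref{main}(1) gives finite length. All trial points then lie in one ball, on which $\nabla F$ is Lipschitz. The descent lemma gives $\inf_kh_k>0$, so the limit is critical. The last statement follows from Proposition \ref{models}(1).
\end{proof}

\subsection{Inexact proximal gradient and alternating linearized algorithms}

Let $x=(x_1,\dots,x_m)$ be split into blocks, and let $F(x)=H(x)+\sum_{i=1}^mg_i(x_i)$. Assume that $\nabla H$ is locally Lipschitz and that each $g_i$ is proper, closed and bounded below. Write $x^{k,i}=(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_m^k)$. The inexact proximal alternating linearized minimization (PALM) scheme is
\begin{equation}\label{palm}
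x_i^{k+1}\in\prox_{h_kg_i}\Big(x_i^k-h_k\big(\nabla_iH(x^{k,i})+e_i^k\big)\Big),\qquad i=1,\dots,m,
\end{equation}
with $x^0\in\dom F$. For $m=1$ it is the inexact proximal gradient algorithm. Call step $k$ \emph{admissible} if $0<h_k\le1$ and $\nabla H$ is $\frac1{2h_k}$-Lipschitz on the closed ball with center $x^k$ and radius $\|x^{k+1}-x^k\|$.

\begin{lemma}\label{palmlem}
An admissible step satisfies \eqref{cond} with $\lambda_k=1/h_k$, $\eta_k=\|e^k\|$, $\tau=0$, $a=\frac18$, $b=2$, $c=1+\sqrt m$ and $d=1$.
\end{lemma}

\begin{proof}
Let $\Delta_i=x_i^{k+1}-x_i^k$. Comparing $x_i^{k+1}$ with $x_i^k$ in the proximal problem gives
\begin{equation}\label{proxineq}
g_i(x_i^{k+1})+\langle\nabla_iH(x^{k,i})+e_i^k,\Delta_i\rangle+\frac{\|\Delta_i\|^2}{2h_k}\le g_i(x_i^k).
\end{equation}
The descent lemma gives $H(x^{k,i+1})\le H(x^{k,i})+\langle\nabla_iH(x^{k,i}),\Delta_i\rangle+\|\Delta_i\|^2/(4h_k)$. Summing both inequalities over $i$,
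\[
F(x^k)-F(x^{k+1})\ge\frac{s_k^2}{4h_k}-\|e^k\|s_k\ge\frac{s_k^2}{8h_k}-2\|e^k\|^2 .
\]
By optimality, the vector with blocks $\nabla_iH(x^{k+1})-\nabla_iH(x^{k,i})-e_i^k-\Delta_i/h_k$ lies in $\partial F(x^{k+1})$. Its norm is at most $(1+\sqrt m)s_k/h_k+\|e^k\|$.
\end{proof}

\begin{proposition}
Suppose $F$ is definable, bounded below and satisfies \eqref{crit}. Let $\|e^k\|\le M(k+1)^{-\alpha}$ with $\alpha>1$.

(1) If all steps of \eqref{palm} are admissible, the sequence has finite length. If also $\inf_kh_k>0$, its limit is critical.

(2) There is $\bar h>0$, depending only on $H$, the $g_i$, $M$ and $\alpha$, with the following property. If $\|x^0\|\le M$, $F(x^0)\le M$ and $h_k\equiv h\in(0,\bar h]$, then all steps are admissible. Hence the sequence converges to a critical point.
\end{proposition}

\begin{proof}
(1) Finite length follows from Lemma \ref{palmlem} and Theorem \ref{main}(1). Let $x^*$ be the limit. Comparing $x_i^{k+1}$ with $x_i^*$ in the proximal problem gives
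\[
g_i(x_i^{k+1})\le g_i(x_i^*)+\langle\nabla_iH(x^{k,i})+e_i^k,x_i^*-x_i^{k+1}\rangle+\frac{\|x_i^*-x_i^k\|^2}{2h_k}.
\]
If $\inf_kh_k>0$, then $\limsup_kg_i(x_i^k)\le g_i(x_i^*)$. As $g_i$ is closed, the continuity condition holds, and $x^*$ is critical.

(2) Apply Theorem \ref{main}(3) to finite sequences. It gives $R^*$ and $M^*$, independent of $h$, such that $\|x^k\|\le R^*$ and $F(x^k)\le M^*$ whenever steps $0,\dots,k-1$ are admissible. For such $k$,
\[
g_i(x_i^k)-\inf g_i\le C_2:=M^*-\min_{\|x\|\le R^*}H(x)-\sum_l\inf g_l .
\]
Put $C_3=M+\max_{\|x\|\le R^*+1}\|\nabla H(x)\|$. Choose $\bar h\le1$ so small that $\nabla H$ is $\frac1{2\bar h}$-Lipschitz on $\{\|x\|\le R^*+1\}$, and that $t^2\le2\bar h(C_2+C_3t)$ forces $t\le1/m$.

If $\|\Delta_l\|\le1/m$ for all $l<i$, then $\|x^{k,i}\|\le R^*+1$. So \eqref{proxineq} gives $\|\Delta_i\|^2\le2h(C_2+C_3\|\Delta_i\|)$, and $\|\Delta_i\|\le1/m$. By induction on $i$ we get $\|x^{k+1}-x^k\|\le1$, so step $k$ is admissible. Induction on $k$ completes the proof.
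\end{proof}

\subsection{PALM for sparse nonnegative matrix factorization}

Let $\mathcal X\subset\R^{m\times r}$ and $\mathcal Y\subset\R^{r\times n}$ be the sets of nonnegative matrices with at most prescribed numbers of nonzero entries. For a data matrix $D$ put $H(X,Y)=\frac12\|XY-D\|^2$. Let $F=H$ on $\mathcal X\times\mathcal Y$ and $F=+\infty$ elsewhere. With $\gamma_1,\gamma_2>1$, the algorithm of Bolte, Sabach and Teboulle \cite{BST} is
\begin{equation}\label{nmf}
\begin{aligned}
X^{k+1}&\in\operatorname{proj}_{\mathcal X}\big(X^k-c_k^{-1}\nabla_XH(X^k,Y^k)\big),&c_k&=\gamma_1\|Y^k(Y^k)^\top\|,\\
Y^{k+1}&\in\operatorname{proj}_{\mathcal Y}\big(Y^k-d_k^{-1}\nabla_YH(X^{k+1},Y^k)\big),&d_k&=\gamma_2\|(X^{k+1})^\top X^{k+1}\|.
\end{aligned}
\end{equation}
Its convergence is proved in \cite{BST} under the assumption that the iterates are bounded. The ratio $c_k/d_k$ is not controlled in advance, so we apply Theorem \ref{main} to a rescaled sequence.

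\begin{proposition}
If $F(X^0,Y^0)<F(0,0)$, then scheme \eqref{nmf} is well defined, has finite length and converges to a critical point of $F$.
\end{proposition}

\begin{proof}
Write $\xi_k=\|X^k\|$, $\zeta_k=\|Y^k\|$, $\pi_k=\xi_k\zeta_k$ and $F_k=F(X^k,Y^k)$. Put $\delta=\|D\|-\sqrt{2F_0}>0$. Below, $C$ and $\nu$ denote positive constants independent of $k$, which may change from line to line.

Each half-step does not increase $F$, and $F(X,Y)\le F_0$ implies $\|X\|\|Y\|\ge\|XY\|\ge\delta$. By induction the scheme is well defined, with $\pi_k\ge\delta$ and $\xi_{k+1}\zeta_k\ge\delta$. We have $\|Y\|^2/\sqrt r\le\|YY^\top\|\le\|Y\|^2$, and likewise for $X$. The descent lemma and the definition of the projection therefore give
\begin{equation}\label{nmfdesc}
F_k-F_{k+1}\ge\nu\big(\zeta_k^2\|X^{k+1}-X^k\|^2+\xi_{k+1}^2\|Y^{k+1}-Y^k\|^2\big).
\end{equation}
It follows that the relative steps
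\[
\varepsilon_k:=\frac{\|X^{k+1}-X^k\|}{\xi_k}+\frac{\|Y^{k+1}-Y^k\|}{\zeta_k}
\]
are square summable. After discarding finitely many iterates, we may assume $\varepsilon_k\le1/2$.

Define
\[
t_k=\sqrt{\zeta_k/\xi_k},\qquad x^k=(t_kX^k,\,Y^k/t_k),\qquad s_k=\sqrt{\pi_k}\,\varepsilon_k,\qquad\lambda_k=\pi_k/\delta\ge1,
\]
and let $\omega^k=\sum_{j<k}s_j\in\R$. Then $F(x^k)=F_k$. Since $\xi_{k+1}\ge\xi_k/2$, inequality \eqref{nmfdesc} gives
\[
F(x^k)-F(x^{k+1})\ge\nu\pi_k^2\varepsilon_k^2=\nu\delta\lambda_ks_k^2 .
\]
Both blocks of $x^k$ have norm $\sqrt{\pi_k}$, and $|\log(t_{k+1}/t_k)|\le\varepsilon_k$. So $\|x^{k+1}-x^k\|\le Cs_k$, and \eqref{link} holds.

The optimality conditions give $(v_X^k,v_Y^k)\in\partial F(X^{k+1},Y^{k+1})$, where
\begin{align*}
v_X^k&=\nabla_XH(X^{k+1},Y^{k+1})-\nabla_XH(X^k,Y^k)-c_k(X^{k+1}-X^k),\\
v_Y^k&=\nabla_YH(X^{k+1},Y^{k+1})-\nabla_YH(X^{k+1},Y^k)-d_k(Y^{k+1}-Y^k).
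\end{align*}
Here $\nabla_XH=(XY-D)Y^\top$ and $\nabla_YH=X^\top(XY-D)$. Using $\varepsilon_k\le1/2$ and $\|D\|\le C\pi_k$, we obtain
\begin{equation}\label{nmfsub}
\|v_X^k\|\le C\pi_k\zeta_k\varepsilon_k,\qquad\|v_Y^k\|\le C\pi_k\xi_k\varepsilon_k .
\end{equation}
Since $F(tX,Y/t)=F(X,Y)$ for $t>0$, the pair $(v_X^k/t_{k+1},\,t_{k+1}v_Y^k)$ lies in $\partial F(x^{k+1})$. As $\zeta_k/t_k=t_k\xi_k=\sqrt{\pi_k}$,
\[
|\partial F|(x^{k+1})\le C\pi_k^{3/2}\varepsilon_k=C\delta\lambda_ks_k .
\]
Thus \eqref{cond} holds with $\eta_k\equiv0$.

Proposition \ref{models}(2) and Theorem \ref{main}(1) give $\sum_ks_k<+\infty$, and hence $\sum_k\varepsilon_k<+\infty$. Since $\xi_{k+1}\le(1+\varepsilon_k)\xi_k$ and $\zeta_{k+1}\le(1+\varepsilon_k)\zeta_k$, both norms stay bounded. So $(X^k,Y^k)$ has finite length, and the subgradients in \eqref{nmfsub} tend to zero. As $F$ is continuous on its closed domain, the limit is critical.
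\end{proof}

\section{Conclusion}

For closed definable objectives that are bounded below, the angle condition \eqref{crit} is exactly what the inexact descent framework needs in place of coercivity. When it holds, every sequence of the framework has finite length, with a bound that does not depend on the stepsizes. When it fails, some noise-free sequence escapes to infinity, and escape is possible only at finitely many levels. For the factorization models considered here, the condition follows from the same scaling symmetries that destroy coercivity.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005).

\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013).

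\bibitem{BRTW} B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Inf. Inference} 11 (2022).

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18 (2007). Numbering as in arXiv:math/0601530.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.} 362 (2010).

\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146 (2014).

\bibitem{DG} D. D'Acunto, V. Grandjean. On gradient at infinity of semialgebraic functions. \emph{Ann. Polon. Math.} 87 (2005).

\bibitem{DK} D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.} 38 (2006).

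\bibitem{DJK} T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211 (2026).

\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996).

\bibitem{FGP} P. Frankel, G. Garrigos, J. Peypouquet. Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates. \emph{J. Optim. Theory Appl.} 165 (2015).

\bibitem{Josz} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. \emph{Math. Program.} 202 (2023).

\bibitem{JLL} C. Josz, L. Lai, X. Li. Proximal random reshuffling under local Lipschitz continuity. Preprint (2024).

\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48 (1998).

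\bibitem{KMP} K. Kurdyka, T. Mostowski, A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.} 152 (2000).

\bibitem{NRT} G. M. Nguegnang, H. Rauhut, U. Terstiege. Convergence of gradient descent for learning linear neural networks. \emph{Adv. Contin. Discrete Models} (2024).

\bibitem{Ochs} P. Ochs. Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano. \emph{SIAM J. Optim.} 29 (2019).

\bibitem{QMLM} J. Qiu, B. Ma, X. Li, A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273 (2024).

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets. \emph{Variational Analysis}. Springer (1998).

\bibitem{SJCZ} T. Sun, H. Jiang, L. Cheng, W. Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072 (2017).

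\bibitem{XLP} J. Xu, G. Li, T. K. Pong. Kurdyka--{\L}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263 (2026).

\end{thebibliography}
\end{document}
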